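# A Converse Bernstein–von Mises Theorem for Bootstrap Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which Bayesian posteriors can be reproduced by training models independently on bootstrap replicates of the data. We allow any model, any prior and any training algorithm. We prove that if the ensemble matches the posterior of a linear functional to accuracy $\delta$, then that posterior is within $C/\sqrt{\log(1/\delta)}$ of a Gaussian, both distances being measured at the scale of the noise. For the parametric bootstrap in Gaussian regression, the constant is free of all dimensions and the rate is optimal. For the nonparametric bootstrap and for subsampling, the same bound holds under any i.i.d. likelihood, on average over the prior and for $\delta\ge 1/n$. For ReLU networks of fixed width on high-dimensional inputs, we deduce that every parametric bootstrap ensemble has KL divergence $\Omega(n)$ from the posterior. With one hidden layer, reweighting subexponentially many members cannot repair this.

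## 1 Introduction

Refitting a model on perturbed copies of the data is one of the simplest ways to quantify uncertainty. It needs only an optimizer, and the fits can run in parallel. In linear-Gaussian regression it is also exact: perturbing the labels and the prior mean, and then optimizing, gives a posterior sample [1–5].

The appeal of the method for nonlinear models is that it imposes no shape on the approximation. Milios, Michiardi and Filippone [6] developed this point of view. They treated the ensemble as a variational distribution of unrestricted form, and gave conditions under which training should reduce its Kullback–Leibler (KL) divergence to the posterior, with ReLU networks as the main case. This leaves open how small the divergence can become. Can a bootstrap ensemble, perhaps with a better loss or a better perturbation of the prior, capture a posterior that is skewed, truncated or multimodal in function space?

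We show that it cannot do so to arbitrary accuracy. We use a single feature of the scheme in [6]: each member sees the data only through its own replicate. Apart from this, a member may be computed in any way, with full knowledge of the model and unlimited resources. Our results are as follows.

- **Agreement with Bayes forces a Gaussian posterior.** This holds for the parametric bootstrap in any Gaussian regression model (Theorem 1), with an optimal dimension-free rate (Proposition 1). In fixed dimension the condition is also sufficient (Corollary 1).
- **The same is true of bagging, for every i.i.d. likelihood** (Theorem 2). No smoothness, identifiability or posterior contraction is assumed.
- **For ReLU networks the error accumulates.** On nearly orthonormal inputs, the KL divergence is at least linear in the sample size at every stage of training (Theorem 3).

The classical link between bootstrap and Bayes goes through the Bernstein–von Mises theorem: the two distributions agree because both approach the same Gaussian. Our results say that the Gaussian shape in this argument is necessary.

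## 2 Related work

Optimization on perturbed data is known as randomized maximum likelihood [1, 2], sampling by local perturbations [3], randomized priors [4] and anchored ensembling [5]. Its bias for nonlinear models is well known. Bardsley et al. [7] and Ba et al. [8] derive correcting weights. Costantini et al. [9] compute the law of the least-squares fit, and Costantini [10] compares it with the Laplace approximation at leading order. Exact correspondences for infinitely wide networks concern Gaussian process posteriors [11, 12]. Each of these works studies a particular training rule. We know of no earlier necessary condition that covers all training rules. We do not use the monotonicity claim of [6].

Connections between bootstrap and Bayes go back to Rubin [13], Newton and Raftery [14] and Efron [15]. Kitagawa et al. [16] show that asymptotic agreement for a parameter passes to nondifferentiable functions of it, whose posteriors need not be Gaussian. Our restriction to linear functionals is therefore essential.

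The closest results in spirit are two classical converses. Lindley [17] characterized the one-parameter models in which fiducial and Bayesian distributions coincide. Giné and Zinn [18] and Mammen [19] showed that the bootstrap of a linear statistic is consistent only under asymptotic normality. Those bootstrap results concern the sampling distribution of a given statistic. Here the target is a posterior and the statistic is arbitrary.

Our analytic tools come from Cramér's decomposition theorem and Sapogov's stability estimate for it [20]. The passage from a zero-free region to a normal approximation is known [21, 22], and the last step of Lemma 1 follows that literature. The proof of Theorem 2 uses tilted resampling, an idea of Efron [23]. It is also related to the assumption-free stability of bagging proved by Soloff, Barber and Willett [24].

## 3 Bootstrap ensembles

Let $\theta$ have prior $\Pi$; all spaces are standard Borel. A *training algorithm* is a Markov kernel $K$ from replicates to outputs. It may depend on the model and the prior, but it accesses the observations only through the replicate. We write $p$ for the posterior, and $q$ for the law of one member given the data, which is the law of an infinitely large ensemble. In Theorems 1 and 2 and Corollary 1, $K$ may report fitted values directly, whether or not some parameter attains them.

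**Parametric bootstrap.** The labels follow
$$y=f(\theta)+Z,\qquad Z\sim\mathcal N(0,I_n),$$
where $f(\theta)=(f(\mathbf x_i;\theta))_{i\le n}$ is any measurable function, scaled so that the noise has unit variance. A member receives $\tilde y=y+sZ'$, where $Z'\sim\mathcal N(0,I_n)$ is independent and $0<s\le1$. Larger perturbations are covered, since $K$ may add noise. The scheme of [6] has $s=1$, with a kernel that draws an anchor from the prior and runs gradient ascent for any number of steps.

**Nonparametric bootstrap.** Given $\theta$, the observations $X_1,\dots,X_n\in\mathcal X$ are i.i.d. from an arbitrary law $P_\theta$. A member receives either Efron's resample of $n$ draws with replacement, or a $\rho$-subsample. In the latter, each $X_i$ is independently kept with probability $\rho\in(0,1)$ and otherwise replaced by a blank symbol $*$.

**Measuring the approximation.** Let $\gamma=\mathcal N(0,1)$, with density $\varphi$ and distribution function $\Phi$. For laws on $\mathbb R$, define
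$$d(\nu,\kappa)=\mathrm{TV}(\nu*\gamma,\kappa*\gamma),\qquad \Delta(\nu)=\inf_{m\in\mathbb R,\,V\ge0}d\big(\nu,\mathcal N(m,V)\big).$$
In regression, $d$ compares predictive distributions. Point masses count as Gaussian. For characteristic functions we have
$$|\hat\nu(\omega)-\hat\kappa(\omega)|\le 2e^{\omega^2/2}d(\nu,\kappa),\tag{1}$$
so $\Delta(\nu)=0$ exactly when $\nu$ is Gaussian. Some smoothing is unavoidable, because the data barely update a prior that is much narrower than the noise, whatever its shape.

If $\nu$ and $\kappa$ are the laws of the same functional under $p$ and $q$, Pinsker's inequality gives
$$\mathrm{KL}[q\|p]\ge 2\,d(\nu,\kappa)^2.\tag{2}$$

## 4 Analysis of Perturbed Data

We first explain the obstruction in one dimension. We then treat Gaussian likelihoods, general likelihoods and ReLU networks.

### 4.1 Effect on the zeros of the Laplace transform

Take $n=1$ and $f(\theta)=\theta$. Let $L$ be the Laplace transform of the posterior at $y=0$. The posterior at $y=t$ is an exponential tilt, with characteristic function $\omega\mapsto L(t+i\omega)/L(t)$. The characteristic function $G(t)$ of the ensemble is a Gaussian convolution in $t$, so it extends to an entire function. If the two agree for all real $t$, then
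$$L(z)\,G(z)(\omega)=L(z+i\omega)\qquad(z\in\mathbb C,\ \omega\in\mathbb R).$$
At $\omega=-\operatorname{Im}z$ the right side is positive, so $L$ has no zeros. Since $L$ has order at most two, Hadamard's factorization theorem shows that the posterior is Gaussian.

We need a stable form of this argument. Let $H=L^2(\mathbb R,\pi^{-1/2}e^{-\omega^2}d\omega)$, with norm $\|\cdot\|$. Characteristic functions lie in its unit ball, and Plancherel's theorem gives
$$\|\hat\nu-\hat\kappa\|^2=2\sqrt\pi\,\|(\nu-\kappa)*\varphi\|_{L^2(\mathbb R)}^2\le 4\,d(\nu,\kappa).\tag{3}$$

**Lemma 1.** *For every $A\ge1$ there are constants $B,C$ with the following property. Let $R\ge1$, and let $\nu$ be a probability measure whose Laplace transform $L(z)=\int e^{zu}\nu(du)$ is entire, with $L(t)\le e^{AR^2}$ on $[-R,R]$. Let $G:\mathbb C\to H$ be entire, with $\|G(z)\|\le e^{AR^2}$ for $|z|\le R$. If*
$$\int_{-R}^R\|L(t)G(t)-L(t+i\,\cdot)\|\,dt\le e^{-BR^2},$$
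*then $\Delta(\nu)\le C/R$.*

The proof is in Appendix A.

### 4.2 Gaussian likelihood

For a unit vector $v\in\mathbb R^n$, let $\nu_y$ and $\kappa_y$ be the laws of $\langle v,f(\theta)\rangle$ under the posterior $p_y$ and the ensemble $q_y$.

**Theorem 1.** *Consider any prior, model, unit vector $v$ and parametric bootstrap ensemble. Let the data be $Y=U_0+Z$, where $U_0$ is any random vector independent of $Z\sim\mathcal N(0,I_n)$. If $\mathrm E\,d(\nu_Y,\kappa_Y)\le\delta$ with $0<\delta<1$, then*
$$\mathrm E\,\Delta(\nu_Y)\le\frac{C}{\sqrt{\log(1/\delta)}},$$
*where $C$ depends only on $s$.*

The proof, in Appendix B.1, applies Lemma 1 along the line $Y+tv$. The signal $U_0$ may be drawn from the model, or it may be a fixed truth lying outside the model. Together with (2), the theorem gives a floor for the objective of [6]:
$$\inf_K\ \mathrm E\,\mathrm{KL}[q_Y\|p_Y]\ \ge\ \sup_v\ \exp\!\Big(-\frac{2C^2}{(\mathrm E\,\Delta(\nu_Y))^2}\Big).$$
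The dependence on $\delta$ cannot be improved.

**Proposition 1.** *There is $c>0$ such that for every sufficiently small $\delta$ there are a model, a prior and an ensemble with $n=s=1$ for which, with data drawn from the model,*
$$\mathrm E\,d(\nu_Y,\kappa_Y)\le\delta\qquad\text{and}\qquad \mathrm E\,\Delta(\nu_Y)\ge c/\sqrt{\log(1/\delta)}.$$

In fixed dimension we obtain a characterization.

**Corollary 1.** *Fix $n$ and $s$, and consider a sequence of models and priors, with data drawn from each model. There are parametric bootstrap ensembles with $\mathrm E\,d(\nu_Y,\kappa_Y)\to0$ for every $v$ if and only if $\mathrm E\,\Delta(\nu_Y)\to0$ for every $v$.*

These two statements are proved in Appendices B.2 and B.3.

**Example – A gap that survives infinite data.** Let $f(x;w)=|w|x$, with a Gaussian prior on $w$ and true value $w=0$. Take $v$ proportional to $(x_i)_{i\le n}$, and let $\sum x_i^2\to\infty$. Then $\nu_Y$ approaches $\mathcal N(\langle v,Z\rangle,1)$ conditioned on $[0,\infty)$. By Theorem 1, the expected KL divergence stays bounded away from zero as $n\to\infty$, uniformly over training algorithms.

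### 4.3 Arbitrary likelihoods

For measurable $\psi:\mathcal X\to[-1,1]$, write $P_\theta\psi=\int\psi\,dP_\theta$. Let $\nu_X$ and $\kappa_X$ be the laws of $\sqrt n\,P_\theta\psi$ under the posterior and the ensemble. In classification, for instance, $P_\theta\psi$ may be the probability that an input falls in a given region and has a given label.

**Theorem 2.** *Consider any model $(P_\theta)$, any prior, any such $\psi$, and any ensemble trained on Efron resamples or on $\rho$-subsamples. Let $\theta\sim\Pi$ and $X\sim P_\theta^{\otimes n}$, with $n\ge2$. If $\mathrm E\,d(\nu_X,\kappa_X)\le\delta$ with $0<\delta<1$, then*
$$\mathrm E\,\Delta(\nu_X)\le\frac{C}{\sqrt{\log\min(1/\delta,\,n)}},$$
*where $C$ is absolute for Efron resamples and depends only on $\rho$ for subsamples.*

There is now no translation of the data that tilts the posterior. We instead set aside about $n^{3/4}$ observations and reweight them by $\psi$. By Bayes' rule, this approximately tilts the posterior given the remaining observations. Its effect on the ensemble can be imitated by changing the inclusion probabilities of those remaining observations, and the imitation is a polynomial in the tilt. Lemma 1 then applies. The proof is in Appendix C.

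**Remarks on the converse.** The model, the prior and $\psi$ may all change with $n$. Whenever bagging is asymptotically Bayesian for $\sqrt n\,P_\theta\psi$, the posterior of this functional is asymptotically Gaussian. This is the shape assertion of the Bernstein–von Mises theorem. We make no claim that the centre or the variance is efficient.

### 4.4 ReLU networks

The floor from a single direction can be small. We now show that small errors can add up across observations.

Consider $f(\mathbf x;\theta)=g_\vartheta(W\mathbf x)$. The first-layer matrix $W$ has $k$ rows and i.i.d. $\mathcal N(0,\alpha^2)$ entries, and $\vartheta$ collects the other parameters, independent of $W$. We fix $k$, $\alpha$, $s$, $g$ and the prior of $\vartheta$, and let $n$ and the input dimension vary. Call $\vartheta$ *non-Gaussian* if the law $\mu_\vartheta$ of $g_\vartheta(w)$, for $w\sim\mathcal N(0,\alpha^2I_k)$, is not Gaussian. Let $\Gamma$ be the Gram matrix of the inputs.

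**Theorem 3.** *Let the labels be drawn from the model.*

*(a) If $\vartheta$ is non-Gaussian with positive probability, there is $c>0$ such that, whenever $n\ge1/c$ and $\|\Gamma-I\|_{\rm op}\le c$, every parametric bootstrap ensemble satisfies*
$$\mathrm E\,\mathrm{KL}[q_Y\|p_Y]\ge cn.$$

*(b) Suppose that $\vartheta$ is almost surely non-Gaussian and that $\|\Gamma-I\|_{\rm op}\to0$ as $n\to\infty$. Train $e^{o(n)}$ members, and select one by any randomized rule, which may use the unperturbed labels. The law $q'_Y$ of the selected member satisfies $\mathrm E\,\mathrm{TV}(q'_Y,p_Y)\to1$.*

The proof, in Appendix D, uses a residual test. The residuals of a posterior sample look Gaussian and independent of its fitted values. When $\vartheta$ is non-Gaussian, Theorem 1 implies that a bootstrap member is exponentially unlikely to pass this test.

**Remarks on piecewise-linear models.** In a fully connected ReLU network, all first-layer units are inactive with positive probability, so $\mu_\vartheta$ has an atom. It is therefore non-Gaussian unless $g_\vartheta$ is constant. Under Gaussian weight priors, part (a) applies at every depth and part (b) applies to one hidden layer. The condition on $\Gamma$ in (a) holds with high probability for i.i.d. $\mathcal N(0,I_\ell/\ell)$ inputs when $\ell$ is a large enough multiple of $n$. Part (b) covers importance resampling and Metropolis corrections that use the members as proposals.

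## 5 Conclusions

We have shown that a bootstrap ensemble can reproduce the posterior of a linear functional only when that posterior is nearly Gaussian at the scale of the noise. The obstruction comes from resampling itself, so no change of optimizer, loss or prior perturbation removes it.

The results do not limit the predictive accuracy of ensemble averages. They also do not cover methods whose members see all the data, such as ensembles that differ only in initialization, interacting particles or the Bayesian bootstrap. We have proved sufficiency only in fixed dimension, and optimality of the rate only for Theorem 1. A version of Theorem 2 at a fixed true distribution remains open.

## A Proof of Lemma 1

*Continuation.* Put $F(z)=L(z)G(z)-L(z+i\,\cdot)$. This is an entire $H$-valued function, with $\|F\|\le M:=2e^{2AR^2}$ on $|z|\le R$. By Cauchy's estimate it is $2M/R$-Lipschitz on $[-R/2,R/2]$. If $\eta$ is its largest norm on that interval, then $\int_{-R}^R\|F\|\ge\eta^2R/(4M)$. Hence $\eta\le2Me^{-BR^2/2}$.

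Apply the two-constants theorem to the subharmonic function $\log\|F\|$ on the upper and lower half-discs of radius $R/2$. From any point with $|z|\le R/4$, the diameter has harmonic measure at least an absolute constant $\beta\in(0,1)$. Therefore
$$\|F(z)\|\le 2Me^{-\beta BR^2/2}\qquad(|z|\le R/4).\tag{4}$$

*Absence of zeros.* Suppose that $L(z_0)=0$ with $|z_0|\le R/4$, so that $F(z_0)=-L(z_0+i\,\cdot)$. At $\omega_0=-\operatorname{Im}z_0$, Cauchy–Schwarz gives
$$L(z_0+i\omega_0)=L(\operatorname{Re}z_0)\ge 1/L(-\operatorname{Re}z_0)\ge e^{-AR^2}.$$
Since $|L|\le e^{AR^2}$ on the strip $|\operatorname{Re}z|\le R$, the map $\omega\mapsto L(z_0+i\omega)$ is $2e^{AR^2}$-Lipschitz. Its modulus is thus at least $e^{-AR^2}/2$ when $|\omega-\omega_0|\le e^{-2AR^2}/4$. It follows that $\|F(z_0)\|^2\ge e^{-(4A+1)R^2}/16$. This contradicts (4) when $B$ is large in terms of $A$.

*Normal approximation.* On $|z|\le R/4$ we can now write $\log L(z)=\sum_{j\ge1}c_jz^j$, with real part at most $AR^2$. The Borel–Carathéodory inequality gives $|c_j|\le2AR^2(4/R)^j$. So the variance $V=2c_2$ of $\nu$ is at most $64A$. The remainder $r(z)=\sum_{j\ge3}c_jz^j$ satisfies $|r(z)|\le C|z|^3/R$ and $|r'(z)|\le C|z|^2/R$ on $|z|\le R/8$.

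Let $g$ be the characteristic function of $\nu*\gamma$ after centring, and let $g_0(\omega)=e^{-(1+V)\omega^2/2}$. For a small $c=c(A)$ and $|\omega|\le cR$, we have $g(\omega)=g_0(\omega)e^{r(i\omega)}$ with $|r(i\omega)|\le\omega^2/4$. On this range,
$$|g-g_0|+|g'-g_0'|\le CR^{-1}(1+\omega^4)e^{-\omega^2/4}.$$
For $|\omega|>cR$, each of $|g|,|g_0|,|g'|,|g_0'|$ is at most $C(1+|\omega|)e^{-\omega^2/2}$. Hence $g-g_0$ and its derivative have $L^2(\mathbb R)$ norm at most $C/R$. If $h$ is the difference of the two densities, Cauchy–Schwarz and Plancherel give
$$\|h\|_{L^1}\le\sqrt\pi\,\|(1+x^2)^{1/2}h\|_{L^2}\le C/R.\qquad\blacksquare$$

## B Results for Gaussian likelihoods

### B.1 Proof of Theorem 1

Set $R=c\sqrt{\log(1/\delta)}$, where $c=c(s)$ is small. Since $\Delta\le1$, we may assume that $\delta$ is below any constant depending on $s$, so that $R$ is large.

*Agreement along a line.* Write $D(y)=d(\nu_y,\kappa_y)\le1$. A Gaussian change of measure and Cauchy–Schwarz give
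$$\mathrm E\,D(Y+tv)=\mathrm E\big[D(Y)e^{t\langle v,Z\rangle-t^2/2}\big]\le e^{t^2/2}\sqrt\delta.$$
The integral of this bound over $[-2R,2R]$ is at most $\delta^{1/3}$. So with probability at least $1-\delta^{1/6}$, the point $y=Y$ satisfies
$$\int_{-2R}^{2R}D(y+tv)\,dt\le\delta^{1/6}.\tag{5}$$
Fix such a $y$. Write $\nu_t,\kappa_t,D_t$ for the objects at $y+tv$, and translate the functional so that $\nu_0$ has mean zero. Let $L=e^\Lambda$ on the real line be the Laplace transform of $\nu_0$. It is entire, because the likelihood has Gaussian decay. Bayes' rule gives $\nu_t(du)=e^{tu-\Lambda(t)}\nu_0(du)$.

*Growth of $L$.* Call $t\in[-2R,2R-1]$ good if $D_t+D_{t+s}\le0.1$. By (5), the other points have measure at most $20\delta^{1/6}<s/4$. Data processing gives $\mathrm{TV}(\kappa_t,\kappa_{t+s})\le2\Phi(1/2)-1<0.4$. Hence $d(\nu_t,\nu_{t+s})\le1/2$ for good $t$.

Write $d\nu_{t+s}/d\nu_t=e^{s(u-b)}$, and put
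$$a=\int e^{s(u-b)/2}d\nu_t=\int e^{-s(u-b)/2}d\nu_{t+s}=e^{\Lambda(t+s/2)-(\Lambda(t)+\Lambda(t+s))/2}.$$
By Markov's inequality, $\nu_t(u>b-1)$ and $\nu_{t+s}(u<b+1)$ are both at most $a\sqrt e$. Testing the smoothed laws on $(b,\infty)$ gives
$$d(\nu_t,\nu_{t+s})\ge1-2a\sqrt e-2\Phi(-1).$$
For good $t$ this forces $a\ge1/20$, and so
$$\frac s4\int_{t+s/4}^{t+3s/4}\Lambda''\le\Lambda(t)+\Lambda(t+s)-2\Lambda(t+s/2)\le6.$$
If $[x,x+s/4]$ meets $[-R,R]$, we can choose a good $t\in[x-s/2,x-s/4]$, which gives $\int_x^{x+s/4}\Lambda''\le24/s$. Since $\Lambda(0)=\Lambda'(0)=0$, we obtain $\Lambda\le AR^2$ on $[-R,R]$, with $A=120/s^2$.

*The entire function.* Let $\hat K(\eta)\in H$ be the characteristic function of the translated output on the replicate $\eta$. Define
$$G(z)=\mathrm E\big[\hat K(y+sZ')\,e^{z\langle v,Z'\rangle/s-z^2/(2s^2)}\big].$$
Then $G$ is entire, $G(t)=\hat\kappa_t$ for real $t$, and $\|G(z)\|\le e^{(\operatorname{Im}z)^2/(2s^2)}$. By (3) and (5),
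$$\int_{-R}^R\|L(t)G(t)-L(t+i\,\cdot)\|\,dt\le2e^{AR^2}\int_{-R}^R\sqrt{D_t}\,dt\le2e^{AR^2}\sqrt{2R}\,\delta^{1/12}.$$
This is at most $e^{-BR^2}$ when $c$ is small. Lemma 1 gives $\Delta(\nu_y)\le C/R$. Therefore $\mathrm E\,\Delta(\nu_Y)\le C/R+\delta^{1/6}$, which proves the theorem. $\blacksquare$

### B.2 Proof of Proposition 1

Let $N$ be a large integer and $\beta=10\sqrt N$. Write $\mathrm{Ga}_b$ for the Gamma law with shape $N$ and rate $b$. Take
$$f(\theta)=\theta-\sqrt N/10,\qquad \Pi(d\theta)\propto e^{f(\theta)^2/2}\,\mathbf 1\{\theta\le\sqrt N\}\,\mathrm{Ga}_\beta(d\theta).$$
Then $|Y|\le\sqrt N$ except with probability $2e^{-N/200}$. Fix such a $y$ and put $b=\beta-y\in[9\sqrt N,11\sqrt N]$. The posterior is $\mathrm{Ga}_b$ conditioned on $\theta\le\sqrt N$. Since $\int e^{\sqrt N\theta}d\mathrm{Ga}_b\le(9/8)^N$, it is within $e^{-N/2}$ of $\mathrm{Ga}_b$ in total variation.

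*The algorithm.* Let $\mathrm{He}_N$ be the monic Hermite polynomial for $\gamma$. For $W\sim\gamma$, define
$$k(\eta,\theta)=\mathrm E\Big[e^{(\eta+iW)\theta}\Big(1-\frac{\eta+iW}\beta\Big)^N\Big]=\beta^{-N}e^{\eta\theta-\theta^2/2}\,\mathrm{He}_N(\beta-\eta+\theta).$$
The zeros of $\mathrm{He}_N$ lie in $[-2\sqrt N,2\sqrt N]$, so $k\ge0$ for $\eta\le8\sqrt N$ and $\theta\ge0$. For such $\eta$, Fubini's theorem gives $\int k(\eta,\theta)\,\mathrm{Ga}_\beta(d\theta)=1$. The algorithm samples from $k(\eta,\cdot)\mathrm{Ga}_\beta$ if $\eta\le8\sqrt N$, and returns $0$ otherwise.

*Its error.* Rotation invariance of $Z'+iW$ gives $\mathrm E\,k(y+Z',\theta)=e^{y\theta}(1-y/\beta)^N$, which is $d\mathrm{Ga}_b/d\mathrm{Ga}_\beta$. So $\mathrm{TV}(q_y,\mathrm{Ga}_b)$ is at most $\Phi(-7\sqrt N)$ plus
$$\iint_{\eta>8\sqrt N}|k(\eta,\theta)|\varphi(\eta-y)\,d\eta\,\mathrm{Ga}_\beta(d\theta)\le \mathrm E\big[b^{-N}|\mathrm{He}_N(b-W)|\,\mathbf 1\{\theta+W>7\sqrt N\}\big].$$
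Here we substituted $\eta=y+\theta+W$, and on the right $\theta\sim\mathrm{Ga}_b$ is independent of $W$. A Chernoff bound shows that the event has probability at most $e^{-6N}$. Also,
$$b^{-2N}\mathrm E\,\mathrm{He}_N(b-W)^2=\sum_j\binom Nj^2j!\,b^{-2j}\le e^{N^2/b^2}\le e^{N/81}.$$
Cauchy–Schwarz bounds the double integral by $e^{-2N}$. Altogether, $\mathrm E\,d(\nu_Y,\kappa_Y)\le e^{-cN}$.

*Distance from the Gaussians.* The functional $\nu\mapsto\operatorname{Im}\big[\hat\nu(2)\overline{\hat\nu(1)}^{\,2}\big]$ vanishes on Gaussians, and by (1) it is Lipschitz for $d$. For $\mathrm{Ga}_b$, the product in brackets has modulus at least $e^{-1/27}$ and argument
$$N\big(\arctan(2/b)-2\arctan(1/b)\big)=-(2+o(1))N/b^3.$$
Thus $\Delta(\mathrm{Ga}_b)\ge c/\sqrt N$. Taking $N=\lceil C\log(1/\delta)\rceil$ completes the proof. $\blacksquare$

### B.3 Proof of Corollary 1

Necessity is Theorem 1. For sufficiency, let $m(\eta)$ and $\Sigma(\eta)$ be the mean and covariance of $f(\theta)$ under $p_\eta$. On the replicate $\eta$, draw fitted values from
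$$\mathcal N\big(m(\eta),\,[\Sigma(\eta)-s^2\Sigma(\eta)^2]_+\big),$$
where $[\cdot]_+$ is the positive part of a symmetric matrix.

Let $\varrho_Y$ be the posterior law of $f(\theta)-Y$. It determines all the distances in the statement, and $\mathrm E\varrho_Y=\mathcal N(0,I_n)$. Hence the pairs $(\varrho_Y,\int e^{|x|^2/4}d\varrho_Y)$ are tight. By passing to subsequences and using Skorokhod's representation, we may assume that they converge almost surely.

The functional $\Delta$ is continuous under weak convergence. By the hypothesis and the Cramér–Wold device, the limit is a random Gaussian $\varrho=\mathcal N(b,\Sigma)$. Since $\mathrm E\varrho=\mathcal N(0,I_n)$, almost surely $\int e^{\beta|x|^2}d\varrho<\infty$ for all $\beta<1/2$. Therefore $\Sigma\preceq I$.

The posterior at $Y+h$ is obtained by tilting with $e^{\langle h,x\rangle}$. Uniform integrability gives $m(Y+h)-Y\to b+\Sigma h$ and $\Sigma(Y+h)\to\Sigma$ for every $h$. The ensemble, translated by $-Y$, therefore converges weakly to
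$$\mathrm E_{Z'}\,\mathcal N(b+s\Sigma Z',\ \Sigma-s^2\Sigma^2)=\varrho.$$
Weak convergence implies convergence in $d$, and bounded convergence finishes the proof. $\blacksquare$

## C Results for arbitrary likelihoods

We prove Theorem 2. Constants depend only on $\rho$.

### C.1 Reduction and notation

An Efron resample can be simulated from a $3/4$-subsample. Draw $n$ indices with replacement, and relabel the distinct ones by a uniform injection into the subsample. This is possible except with probability $Ce^{-cn}$, because there are at most $2n/3$ distinct indices and at least $2n/3$ retained points outside such an event. For large $n$ this increases $\delta$ by at most $1/n$. It therefore suffices to treat subsamples. Let $\hat K:(\mathcal X\cup\{*\})^n\to H$ give the characteristic function of the output.

Set
$$\varepsilon=\max(\delta,1/n),\qquad R=c\sqrt{\log(1/\varepsilon)},\qquad\lambda=n^{-1/4},$$
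with $c$ small. We may assume that $\varepsilon$ is small, so that $R$ is large and $\lambda R$ is small. Throughout, $t$ is real with $|t|\le R$.

Let $J\subset\{1,\dots,n\}$ contain each index independently with probability $\lambda$, independently of $(\theta,X)$. Call $\mathcal C=(J,X_{J^c})$ the *core*, and put
$$a=P_\theta\psi,\qquad\hat a=\mathrm E[a\mid\mathcal C],\qquad u=\sqrt n\,(a-\hat a),\qquad L(z)=\mathrm E[e^{zu}\mid\mathcal C].$$
Let $\bar a=\sum_{i\notin J}\psi(X_i)/((1-\lambda)n)$ and $x=\sqrt n(a-\bar a)$. Hoeffding's lemma gives $\mathrm Ee^{rx}\le e^{2r^2}$ for real $r$. Since $u=x-\mathrm E[x\mid\mathcal C]$, the Cauchy–Schwarz and Jensen inequalities give
$$\mathrm Ee^{ru}\le e^{8r^2}\qquad(r\in\mathbb R).\tag{6}$$

### C.2 Reweighting the observations outside the core

Define the positive weights
$$W_t=\prod_{i\in J}\big(1+\lambda t(\psi(X_i)-\hat a)\big),\qquad V_t=\prod_{i\in J}\big(1+\lambda t(\psi(X_i)-a)\big).$$
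The first is a function of $(J,X)$. The second satisfies $\mathrm E[V_t\mid\theta,\mathcal C]=1$. Let $E_0$ be the event $\big||J|/(\lambda n)-1\big|\le\lambda$. By Chebyshev's inequality it has probability at least $1-\lambda$. We claim that
$$\mathrm E\big[\mathbf 1_{E_0}|W_t-e^{tu}V_t|\big]\le\lambda e^{CR^2}.\tag{7}$$

To see this, let $w_t=\mathrm E[W_t\mid\theta,\mathcal C]=(1+tu/(\lambda n))^{|J|}$. On $E_0$ we have $w_t\le e^{2|tu|}$ and $|\log w_t-tu|\le\lambda(|tu|+2t^2u^2)$. Hence $|w_t-e^{tu}|\le C\lambda e^{3|tu|}$.

Next, $W_t/w_t$ has the same form as $V_t$, with $\lambda t$ replaced by $\lambda t/(1+\lambda t(a-\hat a))$. These two coefficients differ by at most $2t^2|u|/n$. The $L^1$ distance between product densities is subadditive, so on $E_0$,
$$\mathrm E\big[\,|W_t/w_t-V_t|\ \big|\ \theta,\mathcal C\big]\le4\lambda t^2|u|.$$
Combining these estimates with (6) proves (7).

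### C.3 Imitating the ensemble from the core

For $z\in\mathbb C$ and $b\in[-1,1]$, define
$$r_{z,b}(x)=\frac{\rho}{1-\lambda}\Big(1+\frac{z(\psi(x)-b)}{\sqrt n}\Big),$$
$$G(z,b)=\sum_{S\subset J^c}\hat K(X_S)\prod_{i\in S}r_{z,b}(X_i)\prod_{i\in J^c\setminus S}\big(1-r_{z,b}(X_i)\big),$$
where $X_S$ is blank outside $S$. Put $G(z)=G(z,\hat a)$. This is a polynomial in $z$ that depends only on the core. For real $t$ we have $|r_{t,b}-\rho|\le C\lambda$, so $r_{t,b}\in[\rho/2,\rho']$, where $\rho'=(1+\rho)/2$.

Consider product weights with complex parameters $r_i'$. Their density with respect to independent Bernoulli$(r_i)$ variables has squared $L^2$ norm
$$\prod_i\Big(1+\frac{|r_i'-r_i|^2}{r_i(1-r_i)}\Big).$$
With Cauchy–Schwarz and the bound $\|G(t,b)\|\le1$, this gives
$$\|G(z)\|\le e^{C|z|^2},\qquad\|G(t)-G(t,a)\|^2\le Ct^2u^2/n.\tag{8}$$

**Lemma 2.** $\mathrm E\big[V_t\,\|\hat\kappa_X-G(t,a)\|^2\big]\le C\lambda$.

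*Proof.* Fix $\theta$ and write $P=P_\theta$. Under the law reweighted by $V_t$, the pairs $(\mathbf 1_{i\in J},X_i)$ are i.i.d. with some law $\zeta$. Each $X_i$ has law $P_t=(1+t(\psi-a)/\sqrt n)P$.

Consider two kernels from a pair to $\mathcal X\cup\{*\}$, each of which returns either the observation $x$ or a blank:

- $M_1$ keeps $x$ with probability $\rho$.
- $M_2$ keeps $x$ with probability $r_{t,a}(x)$ if the index is in the core, and never keeps it otherwise.

By the choice of $r$, both send $\zeta$ to the same law $\xi=\rho P_t+(1-\rho)\delta_*$. Moreover,
$$\hat\kappa_X=M_1^{\otimes n}\hat K,\qquad G(t,a)=M_2^{\otimes n}\hat K.$$

As operators from $L^2(\xi)$ to $L^2(\zeta)$, both kernels fix constants and preserve means. Each can be written as $M_j=(1-\rho')\delta_*+\rho'M_j'$ for some kernel $M_j'$. For $g$ with mean zero, it follows that
$$\|M_jg\|_{L^2(\zeta)}^2=\rho'^2\operatorname{Var}_\zeta(M_j'g)\le\rho'^2\!\int M_j'|g|^2\,d\zeta\le\rho'\|g\|_{L^2(\xi)}^2.$$

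Next, $(M_1-M_2)g$ equals $g(x)-g(*)$ times a factor. This factor is $O(\lambda)$ in the core. Outside the core it is $\rho$, and there $\zeta\le2\lambda P$. Since $P\le(2/\rho)\xi$ and $\xi(\{*\})=1-\rho$, we get $\|M_1-M_2\|_{\rm op}\le C\sqrt\lambda$.

Both tensor powers respect the orthogonal Hoeffding decompositions of $L^2(\xi^{\otimes n})$ and $L^2(\zeta^{\otimes n})$. On a component involving $j$ coordinates, telescoping bounds the norm of their difference by
$$j\,\rho'^{(j-1)/2}\,C\sqrt\lambda\le C'\sqrt\lambda.$$
So the whole difference has norm at most $C'\sqrt\lambda$. Apply this to the coordinates of $\hat K$ in an orthonormal basis of $H$, and average over $\theta$. $\blacksquare$

The density of $P_t^{\otimes n}$ with respect to $P^{\otimes n}$ has second moment at most $e^{t^2}$. By (3) and Cauchy–Schwarz, $\mathrm E[V_t\|\hat\kappa_X-\hat\nu_X\|^2]\le4e^{t^2/2}\sqrt\delta$. Combining this with (6), (8) and Lemma 2 gives
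$$\mathrm E\big[V_t\|G(t)-\hat\nu_X\|^2\big]\le Ce^{R^2}\varepsilon^{1/4}.\tag{9}$$

### C.4 Proof of Theorem 2

Let $\chi\in H$ be the function $\omega\mapsto e^{i\omega\sqrt n\,a}$, so that $\hat\nu_X=\mathrm E[\chi\mid J,X]$. Since $W_t$ is a function of $(J,X)$, we have $\mathrm E[W_t(\hat\nu_X-\chi)\mid\mathcal C]=0$. Using also $\mathrm E[V_t\mid\theta,\mathcal C]=1$,
$$\begin{aligned}F(t)&:=L(t)G(t)-\mathrm E[e^{tu}\chi\mid\mathcal C]=\mathrm E\big[e^{tu}V_t(G(t)-\chi)\mid\mathcal C\big]\\&=\mathrm E\big[e^{tu}V_t(G(t)-\hat\nu_X)\mid\mathcal C\big]+\mathrm E\big[(e^{tu}V_t-W_t)(\hat\nu_X-\chi)\mid\mathcal C\big].\end{aligned}$$
Bound the first term by Cauchy–Schwarz, (6) and (9), and the second by (7). This yields
$$\mathrm E\Big[\mathbf 1_{E_0}\int_{-R}^R\|F(t)\|\,dt\Big]\le e^{CR^2}\varepsilon^{1/8}.$$
By Markov's inequality, (6) and convexity of $L$, the core satisfies
$$\int_{-R}^R\|F(t)\|\,dt\le\varepsilon^{1/16},\qquad\sup_{|t|\le R}L(t)\le e^{9R^2},$$
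except with probability $\lambda+e^{CR^2}\varepsilon^{1/16}+2e^{-R^2}$. For small $c$, this probability is at most $C/R$, and $\varepsilon^{1/16}\le e^{-BR^2}$.

Now $\mathrm E[e^{tu}\chi\mid\mathcal C](\omega)=e^{i\omega\sqrt n\,\hat a}L(t+i\omega)$. After multiplying $G$ by the unimodular function $e^{-i\omega\sqrt n\,\hat a}$, we can apply Lemma 1. If $\nu_{\mathcal C}$ is the law of $\sqrt n\,a$ given the core, we obtain $\mathrm E\,\Delta(\nu_{\mathcal C})\le C/R$.

It remains to return to the full sample. Since $\hat\nu_{\mathcal C}=\mathrm E[\hat\nu_X\mid\mathcal C]$, inequality (9) at $t=0$ gives
$$\mathrm E\|\hat\nu_X-\hat\nu_{\mathcal C}\|^2\le\mathrm E\|\hat\nu_X-G(0)\|^2\le Ce^{R^2}\varepsilon^{1/4}.$$
Write $d(\nu_{\mathcal C},\nu_X)=\int(\nu_{\mathcal C}*\varphi-\nu_X*\varphi)_+$, and split the integral at distance $R$ from $\sqrt n\,\hat a$. By (3) and Chebyshev's inequality,
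$$d(\nu_{\mathcal C},\nu_X)\le\sqrt{2R}\,\|\hat\nu_X-\hat\nu_{\mathcal C}\|+\frac{1+\mathrm E[u^2\mid\mathcal C]}{R^2}.$$
The expectation of the right side is at most $C/R$. As $\Delta$ is $1$-Lipschitz for $d$, we conclude that $\mathrm E\,\Delta(\nu_X)\le C/R$. $\blacksquare$

## D Results for ReLU networks

We prove Theorem 3. In this appendix, $\|\cdot\|$ is the norm of $L^2\big(\tfrac12(\delta_0+\gamma)\otimes\gamma\big)$. Define
$$h(u,y)(\omega,\xi)=e^{i\omega u}\big(e^{i\xi(y-u)}-e^{-\xi^2/2}\big),\qquad T(\theta,y)=\Big\|\frac1n\sum_ih\big(f(\mathbf x_i;\theta),y_i\big)\Big\|.$$
The map $h$ is continuous, with $\|h\|\le2$. For independent vectors $h_i$ of norm at most $2$, the centred average has expected norm at most $2/\sqrt n$. McDiarmid's inequality therefore gives
$$\Pr\Big(\Big\|\frac1n\sum_i(h_i-\mathrm Eh_i)\Big\|\ge\epsilon\Big)\le e^{-n\epsilon^2/32}\qquad(n\ge16/\epsilon^2).\tag{10}$$

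*Posterior samples pass the test.* Let $\mathsf P$ be the joint law of a posterior sample and $Y$. This is the joint law of the model, so given $\theta$ the summands of $T$ are independent and centred. Thus (10) bounds $\mathsf P(T\ge\epsilon)$.

*Members fail the test.* Condition on a non-Gaussian true value $\vartheta$, and first suppose that $\Gamma=I$. The pairs $(Y_i,\tilde Y_i)$ are then i.i.d., with $Y_i\sim\mu_\vartheta*\gamma$. Let $m(\eta,dy)$ be the law of $Y_i$ given $\tilde Y_i=\eta$. It is continuous in $\eta$ in total variation, so $\bar h(u,\eta)=\int h(u,y)\,m(\eta,dy)$ is bounded and continuous.

**Lemma 3.** *There is $\epsilon=\epsilon(\vartheta)\in(0,1]$ such that $\|\int\bar h\,d\varrho\|\ge2\epsilon$ for every law $\varrho$ on $\mathbb R^2$ whose second marginal is within Kolmogorov distance $\epsilon$ of the law of $\tilde Y_1$.*

*Proof.* Otherwise there are laws $\varrho_j$ with $\int\bar h\,d\varrho_j\to0$, whose second marginals converge to the law of $\tilde Y_1$. Draw $(U^j,\tilde Y^j,Y^j)$ from $\varrho_j(du,d\eta)\,m(\eta,dy)$. The variables $Y^j$ converge in law. The slice $\omega=0$ shows that the characteristic functions of $Y^j-U^j$ converge to $e^{-\xi^2/2}$ in $L^2(\gamma)$. By the truncation inequality these differences are tight, and so are the $U^j$.

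Take a weak subsequential limit $\varrho$, with corresponding triple $(U,\tilde Y,Y)$. Then $\int\bar h\,d\varrho=0$, which says that $Y-U$ is standard Gaussian and independent of $U$. Since $Y\sim\mu_\vartheta*\gamma$, deconvolution gives $U\sim\mu_\vartheta$.

By construction, $U$ and $Y$ are independent given $\tilde Y$. Hence the conditional law of $U$ given $\tilde Y$ is an exact training algorithm for the scalar model with prior $\mu_\vartheta$. By Theorem 1, almost every posterior $\nu_y$ of that model is Gaussian. Then the probability measure $\mu_\vartheta(du)\propto e^{(u-y)^2/2}\nu_y(du)$ is Gaussian too, a contradiction. $\blacksquare$

Let $\hat\theta$ be a member, with fitted values $\hat u_i$. By the Dvoretzky–Kiefer–Wolfowitz inequality, Lemma 3 applies to the empirical law of $(\hat u_i,\tilde Y_i)$ except with probability $2e^{-2n\epsilon^2}$. Given $(\vartheta,\tilde Y,\hat\theta)$, the labels $Y_i$ are independent with laws $m(\tilde Y_i,\cdot)$. So for $n\ge16/\epsilon^2$, inequality (10) gives
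$$\Pr\big(T(\hat\theta,Y)\le\epsilon\mid\vartheta\big)\le3e^{-n\epsilon^2/32}.$$
This holds for every kernel from replicates to fitted values.

*General inputs.* The preactivations consist of $k$ independent $\mathcal N(0,\alpha^2\Gamma)$ vectors. If $\|\Gamma-I\|_{\rm op}\le1/2$, their density relative to the case $\Gamma=I$ has second moment
$$\det\big(I-(\Gamma-I)^2\big)^{-k/2}\le e^{kn\|\Gamma-I\|_{\rm op}^2}.$$
By Cauchy–Schwarz, whenever $k\|\Gamma-I\|_{\rm op}^2\le\epsilon^2/64$ and $n\ge16/\epsilon^2$,
$$\Pr\big(T(\hat\theta,Y)\le\epsilon\mid\vartheta\big)\le2e^{-n\epsilon^2/128}.\tag{11}$$

*Part (a).* Choose $\epsilon_0>0$ such that the non-Gaussian $\vartheta$ with $\epsilon(\vartheta)\ge\epsilon_0$ have positive outer probability $\pi_0$. For these $\vartheta$, Lemma 3 and (11) also hold with $\epsilon_0$. Let $\mathsf Q$ be the law of $(\hat\theta,Y)$. For large $n$ and small $\|\Gamma-I\|_{\rm op}$, we get $\mathsf Q(T>\epsilon_0)\ge\pi_0/2$. Data processing and (10) give
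$$\mathrm E\,\mathrm{KL}[q_Y\|p_Y]=\mathrm{KL}[\mathsf Q\|\mathsf P]\ge\mathsf Q(T>\epsilon_0)\log\frac1{\mathsf P(T>\epsilon_0)}-\log2\ge\frac{\pi_0\epsilon_0^2}{64}\,n-\log2.$$

*Part (b).* By (11), a union bound and dominated convergence in $\vartheta$, all $e^{o(n)}$ members have $T>n^{-1/4}$ with probability tending to one. The same then holds for the selected member. By (10), $\mathsf P(T>n^{-1/4})\to0$. The two joint laws have the same marginal for $Y$, so their total variation distance equals $\mathrm E\,\mathrm{TV}(q'_Y,p_Y)$, which therefore tends to one. $\blacksquare$
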